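# SHORT RECURSIONS UNDER VARIABLE PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider iterative methods for $A\mathbf x=\mathbf b$, with $A$ normal and of condition number at most $\kappa$, when each application of the preconditioner carries its own relative error of size at most $\eta\in(0,1)$. A method stores $s$ vectors and may compute its coefficients by any continuous rule. We show that, for fixed $s$ and $\eta$, halving the residual takes at least $\kappa^{1-o(1)}$ steps in the worst case, even if $A$ is Hermitian positive definite. If the permitted eigenvalue directions, widened by $\arcsin\eta$, fit in no closed half-plane, then for large $\kappa$ the number of steps has no bound independent of the order of $A$. This applies to Hermitian indefinite systems. In contrast, whenever the widened directions leave a gap, $O(\log\kappa)$ stored vectors suffice to come arbitrarily close to the exponent of $\kappa$ that is optimal with unlimited storage.

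**Key words.** conjugate gradient, short recursion, truncation, variable preconditioning, Faber–Manteuffel theorem

**AMS(MOS) subject classification.** 65F10

**1. Introduction.** The conjugate gradient method gains a digit on a Hermitian positive definite system in $O(\sqrt\kappa)$ steps while storing only a few vectors. Faber and Manteuffel [6] showed that, apart from matrices with few distinct eigenvalues, a short recursion of the usual form gives optimal iterates only for normal matrices with collinear eigenvalues. In [7] they replaced the inner product by a definite bilinear form and found no new matrices (cf. [2], [17] for later work). These theorems concern exact orthogonality. They do not say whether a short recursion that gives up orthogonality must be slow. Indeed, [7] closes with the suggestion that truncated recursions may perform well on nearly normal systems.

For a fixed matrix, short recursions as a class need not be slow, since Richardson's iteration with suitable complex steps produces any residual polynomial. We show that the situation is different when the preconditioner varies from step to step, as it does when it is applied by an inner iteration. Methods for this setting are called flexible (cf. Axelsson and Vassilevski [1], Saad [20], Notay [18]). The effect of the variation on particular short recursions has been bounded by Golub and Overton [11], Golub and Ye [12], and Gannot [8]. Knyazev and Lashuk [15] showed that even untruncated conjugate gradients can be as slow as steepest descent. In their examples, however, the variation accounts for the whole condition number. We know of no earlier lower bound that covers all short recursions and separates them from long ones.

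In this paper the relative variation $\eta$ is fixed but arbitrarily small. For Hermitian positive definite matrices we show that a recursion with $O(\log\kappa)$ vectors halves the residual in $\kappa^{\nu+\varepsilon}$ steps, where

$$\nu=\frac{\pi}{2(\pi-\arcsin\eta)}=\frac12+O(\eta).$$

Every recursion with a bounded number of vectors needs $\kappa^{1-\varepsilon}$ steps in the worst case, so it has no better exponent than Richardson's iteration. For Hermitian indefinite matrices, $O(\log\kappa)$ vectors give a bound polynomial in $\kappa$, while a bounded number gives, for large $\kappa$, no bound independent of the order. The lower bounds allow the coefficients to follow a different rule at each step and to use complete knowledge of the system and the history. We ask only that the rules be continuous. The general statement is Theorem 9.

In § 2 we define the methods, construct those needed for the upper bounds, and show that any successful method yields a triangular matrix with a bounded resolvent. In § 3 we study limits of such matrices and prove the main result. In § 4 we apply it to known algorithms and discuss its limitations.

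**2. Flexible methods.** Let $A\mathbf x=\mathbf b$ be the system obtained with the ideal preconditioner, and let $\mathbf r_0=\mathbf b-A\mathbf x_0\in C^N$. An *$s$-vector method* keeps an $N\times s$ matrix $P_k$, with $P_0=0$. For $k=0,\dots,n-1$ it performs

$$\mathbf w_k=\beta_k\mathbf r_0-AP_k\mathbf c_k,\tag{1a}$$

$$\mathbf z_k=\mathbf w_k+\mathbf d_k,\qquad \|\mathbf d_k\|\le\eta\|\mathbf w_k\|,\tag{1b}$$

$$P_{k+1}=P_kT_k+\mathbf z_k\mathbf b_k^T,\tag{1c}$$

and it returns $\mathbf x_0+P_n\mathbf c_n$. Here $\beta_k$ is a scalar, $\mathbf b_k,\mathbf c_k\in C^s$, and $T_k$ is $s\times s$. The vector $\mathbf w_k$ is what the ideal preconditioner would deliver, and $\mathbf z_k$ is what the actual one delivers. If $\beta_k=1$, then $\mathbf w_k$ is a residual. If $\beta_k=0$, it is $A$ times a direction vector.

Any sequence satisfying (1) is called a run. A run, complete or partial, is *nondegenerate* if $\mathbf r_0$ and the nonzero vectors among the $A\mathbf z_j$ are linearly independent. The coefficients chosen after $\mathbf z_k$ is received may depend on $k$, $A$, $\mathbf r_0$ and $\mathbf z_0,\dots,\mathbf z_k$, and $\beta_0$ may depend on $A$ and $\mathbf r_0$. We assume that, for each $k$ and $A$, they are defined and continuous on the nondegenerate runs.

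Let $\Theta$ be a nonempty closed subset of the unit circle, and put

$$\Sigma_\kappa=\{\rho u:1\le\rho\le\kappa,\ u\in\Theta\}.$$

Let $2\theta$ be the length of the shortest closed arc containing $\Theta$, and let

$$\varphi=\theta+\arcsin\eta.\tag{2}$$

Both $\Theta$ and $\eta\in(0,1)$ are fixed throughout. Our object of study is the following quantity.

*The number $n(s,\kappa)$ is the least $n$ for which some $s$-vector method with $n$ steps returns a residual of norm less than $\frac12\|\mathbf r_0\|$ on every nondegenerate run, for every normal $A$, of any order, with spectrum in $\Sigma_\kappa$. If there is no such $n$, then $n(s,\kappa)=\infty$.*

A rotation of $\Theta$ can be absorbed in the $\mathbf c_k$, so it does not change $n(s,\kappa)$.

We begin with a sufficient condition, proved by a standard small gain argument. The methods it produces have prescribed coefficients and succeed on degenerate runs as well.

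LEMMA 1. *Let $\varphi<\psi<\min(\pi,\theta+\pi/2)$. There is a $c>0$, independent of $\kappa$, with the following property. Let $0<a\le1$, and let $f$ be a rational function of degree $q$, analytic in $\operatorname{Re}\sigma>0$, such that in this half-plane*

$$|\arg f(\sigma)|\le\pi-\psi,\qquad |f(1)|\le c/\kappa,\qquad |f(\sigma)|\ge1/c\ \text{ for }|\sigma|\le a.\tag{3}$$

*Then $n(q+1,\kappa)\le\lceil 1/(c^2a)\rceil$.*

*Proof.* Rotate $\Theta$ so that $|\arg u|\le\theta$ on $\Theta$. Put

$$g(\zeta)=f\Big(\frac{1-\zeta}{1+\zeta}\Big)-f(1)=\sum_{j\ge1}g_j\zeta^j .$$

Let $\mathbf x_k=\mathbf x_0+\sum_{j=1}^kg_j\mathbf z_{k-j}$ and $\mathbf w_k=\mathbf r_k=\mathbf b-A\mathbf x_k$. Since $g$ is rational of degree $q$ and $g(0)=0$, this convolution can be carried out with $q$ stored vectors. With one more we return the mean of $\mathbf x_0,\dots,\mathbf x_{n-1}$.

Let $\lambda\in\Sigma_\kappa$, $|\zeta|<1$, and $m=\max(|f|,1/|\lambda|)$. The angle between $f$ and $-1/\lambda$ is at least $\psi-\theta$. Hence

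$$|g+1/\lambda|\ge(\sin(\psi-\theta)-c)m,\qquad |g|\le(1+c)m .$$

Since $\sin(\psi-\theta)>\eta$, there is a $\tau<1$ such that, for all small $c$,

$$\Big|\frac{\lambda g}{1+\lambda g}\Big|\le\frac\tau\eta,\qquad \Big|\frac1{1+\lambda g}\Big|\le\frac1\eta\min\Big(1,\frac1{|f|}\Big).\tag{4}$$

With $e(\zeta)=\sum_{k<n}\zeta^k$, the generating functions of the $\mathbf r_k$ and $\mathbf d_k$ satisfy

$$\mathbf r(\zeta)\equiv e(\zeta)(I+gA)^{-1}\mathbf r_0-gA(I+gA)^{-1}\mathbf d(\zeta)\pmod{\zeta^n}.$$

On $\zeta=e^{i\omega}$, the second bound in (4) is at most $c/\eta$ for $|\omega|<a$. For $a\le|\omega|\le\pi$ we have $|e(\zeta)|\le\pi/|\omega|$. Let $S^2=\sum_{k<n}\|\mathbf r_k\|^2$. Since $A$ is normal, Parseval's identity gives

$$S\le\eta^{-1}(c^2n+\pi/a)^{1/2}\|\mathbf r_0\|+\tau S .$$

If $n\ge1/(c^2a)$, the mean residual has norm at most $S/\sqrt n\le3c\|\mathbf r_0\|/(\eta(1-\tau))$. This is less than $\frac12\|\mathbf r_0\|$ for small $c$. □

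COROLLARY 2. *If $\varphi<\pi/2$, then $n(2,\kappa)=O(\kappa)$. If $0<\gamma<2(\pi-\varphi)/\pi$, then $n(s,\kappa)=O(\kappa^{1/\gamma})$ for some $s=O(\log\kappa)$.*

*Proof.* For the first statement take $\psi<\pi/2$, $f(\sigma)=c/(\kappa\sigma)$ and $a=c^2/\kappa$. This is Richardson's iteration with averaging.

For the second we imitate $\sigma^{-\gamma}$ by interlacing poles and zeros, as in Oustaloup et al. [19]. Choose $\psi$ and $\ell>0$ with $\gamma e^\ell\pi/2\le\pi-\psi$. Let $a=e^{-p\ell}$, let $\mathcal U$ be the union of the intervals $[e^{-j\ell},e^{-(j-\gamma/2)\ell}]$ for $j=1,\dots,p$, and put

$$f(\sigma)=\frac c{4\kappa}\exp\Big(2\int_{\mathcal U}\frac{du}{u+\sigma}\Big).$$

This function is rational of degree $2p$. Since $\mathcal U\subset[a,1]$, we have $|f(1)|\le c/\kappa$. For real $y\ne0$,

$$|\arg f(iy)|=\int_{\log\mathcal U}\operatorname{sech}(v-\log|y|)\,dv\le\frac\gamma2e^\ell\pi,$$

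because sech varies by at most a factor $e^\ell$ on an interval of length $\ell$. The maximum principle extends this bound to the half-plane. Finally, $|1/u-1/(u+\sigma)|\le|\sigma|/u^2$ there, so

$$|f(\sigma)|\ge \frac{c}{4\kappa}e^{-2}a^{-\gamma}\quad\text{for }|\sigma|\le a.$$

The least $p$ that makes this at least $1/c$ is $O(\log\kappa)$, and then $1/a=O(\kappa^{1/\gamma})$. □

We turn to necessary conditions, and assume from now on that $1\in\Theta$. Let $\Theta_\alpha$ be the set of points of the unit circle within angle $\alpha$ of $\Theta$. The *cut blocks* of a strictly lower triangular matrix $G$ are the submatrices $(G_{kj})_{k\ge m>j}$, one for each $m$. The largest of their ranks is the *cut rank* of $G$. Its relation to storage is well known (cf. Dewilde and van der Veen [4]).

The next proof uses Gram matrices as in Drori and Teboulle [5]. It produces the diagonal scaling familiar from the theory of time-varying uncertainty (cf. Shamma [21]). A fixed point argument takes care of adaptive coefficients.

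LEMMA 3. *Let $0<\alpha<\arcsin\eta$. There is an $M\ge1$, depending only on $\alpha$ and $\eta$, with the following property. If $\kappa\ge M$ and $n=n(s,\kappa)<\infty$, then there is a strictly lower triangular $n\times n$ matrix $G$ of cut rank at most $s$ such that $1/M\le\|G\|\le M$ and*

$$\|(I+tG)^{-1}\|\le M\tag{5}$$

*both for $0\le t\le\kappa/M$ and for $M\le|t|\le\kappa/M$ with $t/|t|\in\Theta_\alpha$.*

*Proof.* The proof has four parts. We describe a family of test problems, reduce to prescribed coefficients, apply duality, and then construct $G$.

(I) Choose $\alpha_1\in(\alpha,\pi/2)$, $\varepsilon>0$ and $\eta_1$ with $\sin\alpha_1+\varepsilon<\eta_1<\eta$. Put $\eta_2^2=\eta^2-\eta_1^2$. Choose a finite set $\Lambda\subset\Sigma_\kappa$ containing $1$ and $4$ such that each point of $\Sigma_\kappa$ is within $\varepsilon|\lambda|/2$ of some $\lambda\in\Lambda$. Let

$$A=\Big(\bigoplus_{\lambda\in\Lambda}\lambda I_{n+1}\Big)\oplus I_n,$$

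and let $\mathbf e_0,\dots,\mathbf e_{n-1}$ be the unit vectors of the last summand.

A *datum* $\xi$ consists of positive semidefinite matrices $Z_\lambda$ of order $n+1$, for $\lambda\in\Lambda$, and numbers $y_0,\dots,y_{n-1}\ge0$. It defines vectors $\mathbf r_0,\mathbf d_0',\dots,\mathbf d_{n-1}'$ whose components in the summand $\lambda$ are the columns of $Z_\lambda^{1/2}$ and whose components in the last summand vanish. Put $\mathbf d_k=\mathbf d_k'+\sqrt{y_k}\,\mathbf e_k$.

Let $\Gamma$ be a list of numerical values for all the coefficients in (1), including $\mathbf c_n$. The equations in (1) then determine the $\mathbf w_k$ and the final residual $\mathbf r$. The squared norms of all these vectors are linear in $\xi$ and continuous in $\Gamma$. Let $\mathcal B(\Gamma)$ be the convex set of data satisfying

$$\|\mathbf r_0\|^2=1,\quad \|\mathbf d_k'\|^2\le\eta_1^2\|\mathbf w_k\|^2,\quad y_k=\eta_2^2\|\mathbf w_k\|^2,\quad \|\mathbf r\|^2\ge\tfrac14\tag{6}$$

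for all $k$. The first three conditions give $\|\mathbf d_k\|\le\eta\|\mathbf w_k\|$, so they define a run. The run is nondegenerate. Indeed, if $\mathbf z_k\neq0$, then $A\mathbf z_k$ has a component along $\mathbf e_k$, while $\mathbf r_0$ and the earlier $A\mathbf z_j$ have none.

(II) We claim that $\mathcal B(\Gamma)$ is empty for some $\Gamma$. Take a method that succeeds in $n$ steps. Let $S_k$, $k\ge-1$, be the set of tuples $(\mathbf r_0,\mathbf d_0,\dots,\mathbf d_k)$ that satisfy the first three conditions of (6) through step $k$, with the $\mathbf w_j$ generated by this method. Here $\mathbf r_0$ and the $\mathbf d_j'$ may be any vectors orthogonal to the last summand.

By induction, $S_k$ is compact and the coefficients chosen after step $k$ are continuous on it. Extend them to bounded continuous functions of all tuples by Tietze's theorem. This gives a bounded continuous map $\xi\mapsto\Gamma(\xi)$. By induction on $k$ in (6), all the sets $\mathcal B(\Gamma(\xi))$ lie in one compact convex set of data.

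The map $\xi\mapsto\mathcal B(\Gamma(\xi))$ has convex values and a closed graph. If its values were all nonempty, Kakutani's theorem [14] would give a datum $\xi\in\mathcal B(\Gamma(\xi))$. By induction the tuples of this datum lie in the $S_k$, so $\Gamma(\xi)$ is the list that the method itself selects. We would have a nondegenerate run with $\|\mathbf r\|\ge\frac12\|\mathbf r_0\|$, a contradiction.

(III) Fix $\Gamma$ with $\mathcal B(\Gamma)$ empty. On the compact convex set of data with all $y_k=0$ and $\sum\operatorname{tr}Z_\lambda=1$, consider the linear functions

$$l=\|\mathbf r\|^2-\tfrac14\|\mathbf r_0\|^2,\qquad l_k=\eta_1^2\|\mathbf w_k\|^2-\|\mathbf d_k'\|^2 .$$

Suppose that all are nonnegative at some point. Then $\mathbf r_0\ne0$, since otherwise every $\mathbf d_k'$ vanishes by induction. Scale so that $\|\mathbf r_0\|=1$, and define $y_0,y_1,\dots$ successively by (6). This only adds orthogonal components to the $\mathbf w_k$ and $\mathbf r$, so it produces an element of $\mathcal B(\Gamma)$, which is impossible.

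Thus the range of $(l,l_0,\dots,l_{n-1})$ is strictly separated from the nonnegative orthant. By compactness the separating weights may be taken positive. Hence there are $\pi_k>0$ with $l+\sum\pi_kl_k\le0$ for all data with $y=0$.

Write $P_k\mathbf c_k=\sum_{j<k}H_{kj}\mathbf z_j$ for $k<n$, and $P_n\mathbf c_n=\sum h_j\mathbf z_j$. Since $H_{kj}=\mathbf b_j^TT_{j+1}\cdots T_{k-1}\mathbf c_k$, the matrix $H$ has cut rank at most $s$. With $Q=\operatorname{diag}(\sqrt{\pi_k})$, replace $H$, $\beta=(\beta_k)$ and $h$ by $QHQ^{-1}$, $Q\beta$ and $Q^{-1}h$. This preserves the cut rank. Put $R_\lambda=(I+\lambda H)^{-1}$.

Take one $Z_\lambda$ of rank one and the others zero. We find, for all $\lambda\in\Lambda$, $r\in C$ and $d\in C^n$,

$$|r-\lambda h^TR_\lambda(\beta r+d)|^2+\eta_1^2\|R_\lambda(\beta r+d)-d\|^2\le\tfrac14|r|^2+\|d\|^2.\tag{7}$$

Setting $r=0$ or $d=0$ yields

$$\|I-R_\lambda\|\le1/\eta_1,\qquad |1-\lambda h^TR_\lambda\beta|\le\tfrac12,\tag{8a}$$

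$$\|h^TR_1\|\le1,\qquad\|R_1\beta\|\le1/(2\eta_1).\tag{8b}$$

(IV) Let $G=I-R_1$. It is strictly lower triangular, and $\|G\|\le1/\eta_1$. Each cut block of $G$ is that of $H$ multiplied on both sides by nonsingular matrices, so $G$ has cut rank at most $s$. Also,

$$(I+(\lambda-1)G)^{-1}=R_1^{-1}R_\lambda=\lambda^{-1}I+(1-\lambda^{-1})R_\lambda.\tag{9}$$

By (8a), $|h^TR_1\beta|\ge1/2$ and $|h^TR_4\beta|\le3/8$. By (9),

$$R_1-R_4=R_1\,\big[3G(I+3G)^{-1}(I-G)^{-1}\big]\,R_1 .$$

If $\|G\|\le1/8$, the bracket has norm at most $6\|G\|$, and (8b) gives $1/8\le3\|G\|/\eta_1$. In all cases, therefore, $\|G\|\ge\eta_1/24$.

Finally, let $\mu=\rho ue^{i\chi}$ with $u\in\Theta$, $|\chi|\le\alpha_1$ and $1\le\rho\le\kappa\cos\alpha_1$. The point $\mu'=\rho u/\cos\chi$ lies in $\Sigma_\kappa$, and $|\mu-\mu'|=|\mu'\sin\chi|$. Hence $\mu=\lambda(1+\delta)$ for some $\lambda\in\Lambda$ and $|\delta|\le\sin\alpha_1+\varepsilon<\eta_1$. The identity

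$$I+\mu H=(I+\lambda H)\big(I+\delta(I-R_\lambda)\big)$$

and (8a) bound $\|R_\mu\|$ by a constant. If $M$ is large, then $1+t$ is such a point $\mu$ for every $t$ named in the lemma. Now (5) follows from (9). □

**3. Characterization of $n(s,\kappa)$.** We must show that a matrix as in Lemma 3 has large order. We shall do so by passing to a limit. The first lemma ensures that bounded cut rank is still felt in the limit. It is a time-varying analogue of the bound on a transfer function by its Hankel singular values (cf. Glover [9]).

LEMMA 4. *If $G$ is strictly lower triangular with cut rank at most $s$ and cut blocks $H_m$, then $\|G\|\le2\pi s\max_m\|H_m\|$.*

*Proof.* Let $u$ and $v$ be unit vectors, which we may assume have no zero entries. Put $\mu_m=|u_{m-1}|^2+|v_m|^2$ and $\delta_{kj}=\sum_{j<m\le k}\mu_m$. Then $\sum\mu_m\le2$ and

$$\langle Gu,v\rangle=\sum_m\mu_m\sum_{k\ge m>j}G_{kj}\frac{u_j\bar v_k}{\delta_{kj}}.$$

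Fix $m$. Then $\delta_{kj}\ge x_j+y_k$, where $x_j=\sum_{j\le i<m}|u_i|^2$ and $y_k=\sum_{m\le i\le k}|v_i|^2$. By Hilbert's inequality, the integral operator with kernel $1/(x+y)$ has norm $\pi$ on $L^2(0,\infty)$. Its matrix with respect to the normalized indicator functions of $(x_{j+1},x_j]$ and $(y_{k-1},y_k]$ has entries at least $|u_j||v_k|/(x_j+y_k)$. Thus the matrix $(u_j\bar v_k/\delta_{kj})_{k\ge m>j}$ has norm at most $\pi$. The inner sum is therefore bounded by $\pi$ times the trace norm of $H_m$, hence by $\pi s\|H_m\|$. □

Fix $\alpha$ and $M$, and let

$$\Omega=[0,\infty)\cup\{t:|t|\ge M^2,\ t/|t|\in\Theta_\alpha\}.$$

Let $G^{(i)}$ be strictly lower triangular matrices of norm one, and suppose that

$$\|(I+tG^{(i)})^{-1}\|\le M\quad\text{for }t\in\Omega,\ |t|\le t_i,\qquad\text{where }t_i\to\infty.\tag{10}$$

Fix a free ultrafilter on the indices $i$. Limits over $i$ are taken along it, and "almost all $i$" means all $i$ in one of its sets. Bounded sequences of vectors, with inner product $\lim\langle u^{(i)},v^{(i)}\rangle$ and taken modulo null sequences, form a Hilbert space, the ultraproduct (cf. Heinrich [13]). A bounded sequence of matrices defines an operator on this space whose norm is the limit of their norms. Sums, products, adjoints and upper bounds on rank are preserved.

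We call the operator $G$ defined by the $G^{(i)}$ a *limit operator*. We say that it is *of type $s$* if every $G^{(i)}$ has cut rank at most $s$.

An *interval* $J$ is a sequence of sets of consecutive row indices, one set for each $i$. Intervals are compared for almost all $i$, so their endpoints are totally ordered. Let $E_J$ be the corresponding orthogonal projection, and let $G_J=E_JGE_J$, acting on the range of $E_J$. If $J$ consists of single indices, then $G_J=0$. Because the matrices are triangular, (10) gives

$$\|(I+tG_J)^{-1}\|\le M\quad\text{for all }J\text{ and all }t\in\Omega.\tag{11}$$

Put $K=4M+1$. For $p>0$, define

$$V_p(J)=\sup\sum_L\|G_L\|^p,$$

where the supremum is over finite families of disjoint subintervals $L$ of $J$.

LEMMA 5. *Let $G$ be a limit operator.*

(i) *If $J$ is the union of adjacent intervals $J'$ and $J''$, then $\|G_J\|\le K\max(\|G_{J'}\|,\|G_{J''}\|)$.*

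(ii) *If $0<\rho<\|G_J\|$, then $J$ has an initial segment $L$ with $\rho\le\|G_L\|\le K\rho$. It also has such a terminal segment.*

(iii) *If $G_J\ne0$, then $J$ splits into two adjacent intervals on each of which the norm is at least $K^{-3}\|G_J\|$.*

*Proof.* Let $\rho$ exceed the maximum in (i), and put $t=1/\rho$. If $X$ is the lower left block of $(I+tG_J)^{-1}$, then the lower left block of $G_J$ is $-\rho(I+tG_{J''})X(I+tG_{J'})$. Its norm is at most $4M\rho$, and (i) follows.

For (ii) take, for almost all $i$, the shortest initial segment on which the norm exceeds $\rho$. It is the union of a segment of norm at most $\rho$ and a single index, so (i) applies. Terminal segments are treated in the same way.

For (iii) use (ii) with $\rho=K^{-3}\|G_J\|$. By (i), the norm on the rest of $J$ is at least $\|G_J\|/K$. □

LEMMA 6. *Let $G$ be a limit operator with $V_p(J)<\infty$. Then $(I+tG_J)^{-1}$ is an entire function of order at most $p$. If also $2p(\pi-\theta-\alpha)<\pi$, then $G_J=0$.*

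*Proof.* Let $|t|\ge1$ and $\rho=1/(2|t|)$. For each $i$, repeatedly remove from $J$ the shortest initial segment of norm greater than $\rho$. For almost all $i$ this stops after at most $V_p(J)\rho^{-p}$ removals. Separating the last index of each removed segment, we partition $J$ into $m=O(|t|^p)$ intervals of norm at most $\rho$.

Let $G_0$ be the corresponding block diagonal part of $G_J$. Then $I+tG_J=(I+tG_0)(I+X)$, where $X^m=0$ and $\|X\|\le4|t|$. The inverse therefore exists and has norm at most $2(1+4|t|)^m$. This proves the first statement.

Each arc complementary to $\Theta_\alpha$ has length at most $2(\pi-\theta-\alpha)$. By (11), our entire function is uniformly bounded on the rays through $\Theta_\alpha$. The Phragmén–Lindelöf theorem states that a function of order at most $p$ that is bounded on the sides of a sector of opening less than $\pi/p$ obeys the same bound inside (cf. Levin [16]). Under the second hypothesis, $(I+tG_J)^{-1}$ is thus bounded in the plane. It is then constant, so $G_J=0$. □

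The next lemma shows that, on a suitable interval, an operator of type $s$ is the lower triangular part of an operator of finite rank. We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm.

LEMMA 7. *Let $G$ be a limit operator of type $s$. There is an interval $J$ with $G_J\ne0$ and $V_1(J)<\infty$. Moreover, there are bounded maps $C$ from $C^s$ to the range of $E_J$, and $D$ from that range to $C^s$, such that*

$$E_{L''}(G-CD)E_{L'}=0\tag{12}$$

*whenever $L',L,L''$ are disjoint subintervals of $J$, in that order, with $G_L\neq0$.*

*Proof.* For an interval $L$, let $E_{<L}$ and $E_{>L}$ be the projections onto the indices before and after $L$. The *corner* $E_{>L}GE_{<L}$ has rank at most $s$. Among the intervals with $G_L\ne0$, choose one, $J$, whose corner $S$ has the largest rank. With $S^+$ the pseudoinverse, put

$$F=E_JGE_{<J}\,S^+\,E_{>J}GE_J .$$

This operator has rank at most $s$, so we may write $F=CD$.

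For $L',L,L''$ as in the statement, the operator

$$\begin{pmatrix}E_{L''}GE_{<J}&E_{L''}GE_{L'}\\ S&E_{>J}GE_{L'}\end{pmatrix}$$

is a part of the corner of $L$. By the choice of $J$, its rank equals that of $S$. Hence the Schur complement of $S$ vanishes, which is (12).

Now let $L\subset J$ be split into adjacent intervals $L^-$ and $L^+$, and let $\rho>0$. If $\|G_{L^-}\|\le\rho$, put $L_1=L^-$. Otherwise let $L_1$ be a terminal segment of $L^-$ given by Lemma 5(ii). Choose an initial segment $L_2$ of $L^+$ in the same way. By (12),

$$E_{L^+}(G-F)E_{L^-}=E_{L_2}(G-F)E_{L_1}.$$

By Lemma 5(i), the right side has norm at most $K^2\rho+\|E_LFE_L\|$. Letting $\rho\to0$, we get $\|E_{L^+}GE_{L^-}\|\le2\|E_LFE_L\|$.

For each $i$, split $L$ where its cut block has the largest norm. Lemma 4 then yields

$$\|G_L\|\le4\pi s\,\|E_LC\|_F\,\|DE_L\|_F .$$

By the Cauchy–Schwarz inequality, $V_1(J)\le4\pi s\|C\|_F\|D\|_F$. □

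The following lemma is the reason that short recursions cannot be accelerated. The matrix $W$ in its proof is the usual transfer matrix of a semiseparable kernel (cf. Gohberg and Kaashoek [10]).

LEMMA 8. *If $G$ is a limit operator of type $s$ and $p<1$, then $V_p$ is infinite on the interval of all indices.*

*Proof.* Suppose that it is finite. Take $J$, $C$ and $D$ from Lemma 7, and write $G$ for $G_J$. There are four steps. First, we parametrize $J$ by $[0,1]$. Second, we pass to a subinterval on which $CD-G$ has no nonzero spectrum. Third, we deduce that a transfer matrix has determinant one. Fourth, we show that this is incompatible with (11).

(I) Split $J$ by Lemma 5(iii), split both parts again, and continue. Each interval of generation $q$ has norm at least $K^{-3q}\|G\|$. The largest norm in generation $q$ tends to zero. Indeed, if an interval of that generation has norm $\rho$, then its sibling and the siblings of its ancestors are $q$ disjoint intervals of norm at least $K^{-3}\rho$. Thus $q(K^{-3}\rho)^p\le V_p(J)$.

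Label the endpoints in generation $q$, in order, by the numbers $k2^{-q}\in[0,1]$. For dyadic $\tau$, let $\Pi(\tau)$ be the projection onto the part of $J$ before the endpoint $\tau$. Put $\Pi(\tau)=0$ for $\tau<0$ and $\Pi(\tau)=I$ for $\tau>1$. The monotone strong limits $\Pi(\tau\pm)$ exist for every real $\tau$.

For the rest of the proof, intervals are subintervals of $[0,1]$. We put $E_{[\sigma,\tau]}=\Pi(\tau+)-\Pi(\sigma-)$, $E_{[\sigma,\tau)}=\Pi(\tau-)-\Pi(\sigma-)$, and so on. If $L$ and $L'$ are disjoint and $L$ precedes $L'$, then

$$E_LGE_{L'}=0,\qquad E_{L'}GE_L=E_{L'}CDE_L.\tag{13}$$

The first identity follows from triangularity by taking strong limits. For the second, (12) gives $(I-\Pi(\tau''))(G-CD)\Pi(\tau')=0$ for dyadic $\tau'<\tau''$. Letting both tend to $\tau$ from the same side gives $(I-\Pi(\tau\pm))(G-CD)\Pi(\tau\pm)=0$, which suffices.

An interval $L$ of length $|L|<2^{-q}$ is covered by two adjacent intervals of generation $q$. Every $L$ of positive length contains a closed dyadic interval of comparable length. With Lemma 5(i), this gives constants $c,d>0$ such that

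$$\|G_L\|\ge c|L|^d,\qquad \|G_L\|\to0\ \text{ uniformly as }|L|\to0.\tag{14}$$

By Lemma 6, $R(t)=(I+tG)^{-1}$ is entire of order at most $p$. It is lower triangular, in the sense of the first identity in (13), for small $t$ by the Neumann series and for all $t$ by analytic continuation. Hence $E_LR(t)E_L$ is the inverse of $I+tG_L$. The bound (11) and the bound on the order therefore hold for the new intervals too.

(II) For $0<\tau<1$, define subspaces of $C^s$ by

$$\mathcal Z^-(\tau)=DE_{[0,\tau)}\ker G,\qquad \mathcal Z^+(\tau)=DE_{[0,\tau]}\ker G .$$

Choose one of the largest dimension among all these spaces. Since $D$ has finite rank, both $DE_{[0,\tau')}$ and $DE_{[0,\tau']}$ converge in norm to $DE_{[0,\tau)}$ as $\tau'\uparrow\tau$, and to $DE_{[0,\tau]}$ as $\tau'\downarrow\tau$. Rank is lower semicontinuous. Hence there is a closed interval $J_0\subset(0,1)$ of positive length on which $\mathcal Z^-(\tau)$ and $\mathcal Z^+(\tau)$ both have this largest dimension.

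Let $\tau\in J_0$ and $\Delta=E_{\{\tau\}}$. We claim that

$$\Delta CD\Delta=0.\tag{15}$$

By (14), $\Delta G\Delta=0$. Let $v$ be in the range of $\Delta$, and put $u_t=R(t)v$ for $t>0$. Since $G_{[0,\tau]}v=0$, we have $E_{[0,\tau]}u_t=v$. The $u_t$ are bounded by (11), so $Gu_t=(v-u_t)/t\to0$ as $t\to\infty$. A weak limit point of the $u_t$ is thus a vector in $\ker G$ whose projection on $[0,\tau]$ is $v$. It follows that $Dv\in\mathcal Z^+(\tau)$.

Now $DE_{[0,\tau)}u=DE_{[0,\tau]}u-D\Delta u$ for every $u$, so $\mathcal Z^-(\tau)\subset\mathcal Z^+(\tau)$. The two spaces have the same dimension and so are equal. Hence $Dv=DE_{[0,\tau)}u$ for some $u\in\ker G$. By (13),

$$\Delta CDv=\Delta GE_{[0,\tau)}u=\Delta Gu-\Delta G\Delta u-\Delta GE_{(\tau,1]}u=0,$$

which proves (15).

Replace $G$, $C$, $D$ and $R$ by their compressions to $J_0$, and put $U=CD-G$. By (13), $U$ is upper triangular. As a neighborhood $L$ of $\tau$ shrinks to $\tau$, the operator $E_LCDE_L$ tends in norm to $\Delta CD\Delta=0$. By (14) and compactness, $J_0$ has finite partitions for which all the diagonal blocks of $U$ are arbitrarily small. Thus $I-tU$ is invertible for every $t$. By analytic continuation its inverse is upper triangular.

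(III) Consider the $s\times s$ matrix

$$W(t)=I-tDR(t)C .$$

Since $I-tU=(I+tG)(I-tR(t)CD)$ is invertible, so is $W(t)$. Thus $\det W$ is an entire function of order less than one with no zeros. By Hadamard's factorization theorem it is constant, so

$$\det W(t)=1\quad\text{for every }t.$$

For real $t\to\infty$, (11) gives $\|W(t)\|=O(t)$. Therefore $\|W(t)^{-1}\|\le\|W(t)\|^{s-1}=O(t^{s-1})$. Put

$$\hat C=tR(t)C,\qquad \hat D=W(t)^{-1}DR(t).$$

The norms of $\hat C$ and $\hat D$ are bounded by a number $b\ge1$ with $b=O(t^s)$. The Sherman–Morrison–Woodbury formula gives $(I-tU)^{-1}=R(t)+\hat C\hat D$. Since the left side is upper triangular,

$$E_{L'}\hat C\hat DE_L=-E_{L'}R(t)E_L\quad\text{whenever }L\text{ precedes }L'.\tag{16}$$

(IV) Partition $J_0$ into consecutive intervals $L_1,\dots,L_m$ of equal length. By (14) we can choose $t\ge1$ with $t=O(m^d)$ and $t\|G_{L_j}\|\ge1$ for every $j$. Put

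$$R_j=(I+tG_{L_j})^{-1},\qquad C_j=E_{L_j}\hat C,\qquad D_j=\hat DE_{L_j}.$$

Then $\|I-R_j\|\ge1/2$, for otherwise $tG_{L_j}=R_j^{-1}(I-R_j)$ would have norm less than one.

Subdivide $L_j$ finely, keeping $t$ fixed. The diagonal block of $I-R_j$ on a piece $L$ has norm at most $tM\|G_L\|$, which tends to zero uniformly. The blocks above the diagonal vanish. By (16), those below the diagonal are blocks of $C_jD_j$. Consequently

$$\|C_jD_j\|_F\ge\|I-R_j\|\ge\tfrac12 .\tag{17}$$

For $j=0,\dots,m$, define positive definite $s\times s$ matrices

$$X_j=b^{-2}I+\sum_{k\le j}D_kD_k^*,\qquad Y_j=b^{-2}I+\sum_{k>j}C_k^*C_k .$$

All lie between $b^{-2}I$ and $2b^2I$. The trace of the product of the two sums is the squared Hilbert–Schmidt norm of the block of $\hat C\hat D$ below the cut after $L_j$. This block has rank at most $s$, and by (11) and (16) it has norm at most $M$. Hence

$$\operatorname{tr}(X_jY_j)\le s(M^2+3).$$

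Choose $\delta>0$ with $\delta^2s(M^2+3)<1/4$. If both $X_j\le(1+\delta)X_{j-1}$ and $Y_{j-1}\le(1+\delta)Y_j$ held, we would have

$$\|C_jD_j\|_F^2=\operatorname{tr}\big((X_j-X_{j-1})(Y_{j-1}-Y_j)\big)\le\delta^2\operatorname{tr}(X_jY_j)<\tfrac14,$$

contrary to (17). Since $X_j$ increases and $Y_j$ decreases, the ratio $\det X_j/\det Y_j$ therefore grows by at least the factor $1+\delta$ at every $j$. This gives

$$(1+\delta)^m\le(2b^4)^{2s}.$$

The right side is bounded by a power of $m$, which is a contradiction for large $m$. □

We can now determine the behavior of $n(s,\kappa)$. Recall that $\Theta$ and $\eta\in(0,1)$ are fixed, that $\varphi=\theta+\arcsin\eta$, and that the methods are those of the form (1) with continuous coefficients.

THEOREM 9. *Let $\varepsilon>0$.*

(i) *For every fixed $s$, we have $n(s,\kappa)\ge\kappa^{1-\varepsilon}$ for all sufficiently large $\kappa$. If $\varphi<\pi/2$, then $n(2,\kappa)=O(\kappa)$.*

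(ii) *If $\varphi>\pi/2$, then for every fixed $s$ we have $n(s,\kappa)=\infty$ for all sufficiently large $\kappa$.*

(iii) *Let $\varphi<\pi$ and $\nu=\pi/(2(\pi-\varphi))$. For all sufficiently large $\kappa$, we have $n(s,\kappa)\le\kappa^{\nu+\varepsilon}$ for some $s=O(\log\kappa)$, and $n(s,\kappa)\ge\kappa^{\nu-\varepsilon}$ for every $s$. The implied constant depends on $\Theta$, $\eta$ and $\varepsilon$.*

*Proof.* The upper bounds follow from Corollary 2. For the lower bounds we may assume that $\varepsilon<1/2$.

Suppose that (ii) fails along a sequence $\kappa_i\to\infty$. Choose $\alpha<\arcsin\eta$ with $\alpha>0$ and $\theta+\alpha>\pi/2$. The matrices given by Lemma 3, divided by their norms, satisfy (10) and define a limit operator of type $s$. Lemma 7 gives an interval with $G_J\ne0$ and $V_1(J)<\infty$. Since $2(\pi-\theta-\alpha)<\pi$, this contradicts Lemma 6.

For the other two bounds, let $0<q<p$ and $0<\alpha<\arcsin\eta$. Suppose that $n(s_i,\kappa_i)\le\kappa_i^q$ with $\kappa_i\to\infty$, and let $\tilde G^{(i)}$ be given by Lemma 3. Choose a nonempty set $J_i$ of consecutive indices that maximizes

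$$\|\tilde G^{(i)}_{J}\|^p/\#J,$$

and let $\rho_i=\|\tilde G^{(i)}_{J_i}\|$. Comparison with the set of all indices gives

$$M^{-1}\kappa_i^{-q/p}\le\rho_i\le M .$$

Therefore $G^{(i)}=\tilde G^{(i)}_{J_i}/\rho_i$ satisfies (10) with $t_i=\kappa_i\rho_i/M\to\infty$. By maximality, $\|G^{(i)}_L\|^p\le\#L/\#J_i$ for each set $L\subset J_i$ of consecutive indices. The resulting limit operator thus has $V_p\le1$ on the interval of all indices.

If the lower bound in (i) fails, take $s_i=s$ and $1-\varepsilon=q<p<1$. The limit operator is of type $s$, contrary to Lemma 8.

If the lower bound in (iii) fails, take $\nu-\varepsilon=q<p<\nu$. Choose $\alpha$ so close to $\arcsin\eta$ that $2p(\pi-\theta-\alpha)<\pi$. Lemma 6 then says that the limit operator vanishes, although its norm is one. □

**4. Remarks and conclusions.** The condition $\varphi<\pi/2$ says that the numbers $\lambda(1+\delta)$, with $\lambda\in\Sigma_\kappa$ and $|\delta|\le\eta$, lie in an open half-plane bounded by a line through the origin. It is the definiteness condition of [7], imposed on $A$ with a margin for the perturbation. Apart from the borderline case $\varphi=\pi/2$, Theorem 9 shows that this condition is necessary and sufficient for one fixed $s$ to give $n(s,\kappa)<\infty$ for every $\kappa$. When it holds, $\nu<1$. Thus bounded storage always loses a power of $\kappa$, even in the collinear case in which [6] and [7] provide a three-term recursion.

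The lower bounds do not depend on measuring progress by the residual norm. Suppose that we use $\|\omega(A)\mathbf r\|$, with $\omega$ positive on $\Sigma_\kappa$ and scaled so that $\omega(1)=1$. The first term on each side of (7) is then multiplied by $\omega(\lambda)^2$, and (8a, b) are unchanged. This covers the Euclidean and energy norms of the error.

Nor does a stopping test help. Suppose that a method guarantees only that one of its first $n$ iterates halves the residual. With one more vector it can return their mean with weights $\max(0,\frac12\|\mathbf r_0\|-\|\mathbf r_k\|)$. This mean halves the residual and has continuous coefficients.

If $\Theta=\{1\}$ or $\{1,-1\}$ and the method uses real arithmetic, the proof of Lemma 3 works with real symmetric $Z_\lambda$. In a real run, $\mathbf d_k=F_k\mathbf w_k$, where $F_k$ is a multiple of a symmetric orthogonal matrix and $\|F_k\|\le\eta$. The lower bounds therefore hold even when every preconditioner $I+F_k$ is symmetric positive definite. Also, $\Lambda$ may be chosen with $O(\log\kappa)$ points. The test matrices are then diagonal, of order $O(n\log\kappa)$, with $O(\log\kappa)$ distinct eigenvalues.

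We list some algorithms to which the results apply.

1. Let $B$ be any definite bilinear form, and let $\mathbf w_k=\mathbf r_k$. Form $\mathbf p_k$ by subtracting from $\mathbf z_k$ a combination of the last $m$ directions so that $\langle B\mathbf p_k,\mathbf p_j\rangle=0$ for those directions. Then step along $\mathbf p_k$ with the coefficient $\langle BA^{-1}\mathbf r_k,\mathbf p_k\rangle/\langle B\mathbf p_k,\mathbf p_k\rangle$. This is a truncated, flexible orthogonal error method. On a nondegenerate run $\mathbf p_k\ne0$, so definiteness makes the coefficients continuous. Theorem 9 applies for every fixed $m$ and every choice of $B$.

   (a) For Hermitian positive definite $A$, the choice $B=A$ gives flexible conjugate gradients [12], [18].

   (b) The choice $B=A^*A$ gives truncated minimal residual methods of the kind studied in [1].

2. Flexible GMRES [20] with a fixed restart length stores a bounded number of vectors. Its coefficients are continuous on nondegenerate runs, so the lower bounds apply.

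3. Prescribed coefficients are continuous. Part (i) therefore covers Chebyshev iteration and every schedule of step sizes and momenta with bounded storage, applied to a convex quadratic whose gradient is known to relative accuracy $\eta$.

4. For Hermitian indefinite matrices, $\theta=\pi/2$ and part (ii) applies for every $\eta>0$. No flexible analogue of the three-term minimal residual method with continuous coefficients has, for large $\kappa$, a convergence bound independent of the order. By part (iii), $O(\log\kappa)$ vectors give any exponent greater than $\pi/(\pi-2\arcsin\eta)$.

These are worst-case results, and they require that $\eta$ be fixed and that the perturbation be allowed to vary. They say nothing against a fixed linear preconditioner or an inner tolerance that is tightened as $\kappa$ grows. We have not treated general discontinuous coefficient rules, and we have not decided whether a fixed $s$ gives finite $n(s,\kappa)$ for every $\kappa$ when $\varphi=\pi/2$. The limit argument gives no estimate of how large $\kappa$ must be. It shows that storage must grow without bound to attain an exponent below one, but not whether it must grow as fast as $\log\kappa$.

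**5. Summary.** We have studied recursions with continuous coefficients for normal systems whose preconditioner varies by a fixed relative amount. With bounded storage, no such recursion has a better worst-case exponent than Richardson's iteration. If $\varphi>\pi/2$ and $\kappa$ is large, none has a convergence bound independent of the order. If $\varphi<\pi$, logarithmic storage suffices to approach the best exponent attainable with unlimited storage.
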